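\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The Price of Regularizing a ReLU Neuron Instead of Resetting It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plasticity loss is commonly treated by resetting inactive neurons or by regularizing the weights. For a single ReLU neuron with an adversarial target, Farias and Jozefiak proved that idealized resets attain vanishing average regret, while $L_2$ regularization can fail. We determine how far this separation extends. We use their model (Gaussian inputs, exact gradients, and targets with unit-norm weights and a bounded, possibly negative, bias) with $K$ tasks, $T$ steps and step size $\alpha\le 1/4$. Write $\theta=K/(\alpha T)$. Our main result concerns every nonexpansive intervention that is chosen independently of the targets. This covers all convex penalties applied by proximal or stable gradient steps, as well as noise injection, clipping and scheduled resets, with any randomization and any schedule. For $K\ge2$ and $\theta\le c\alpha^4$, each such method has worst-case average regret $\Omega((\theta/\ln(1/\theta))^{2/3})$. The exponent is exact. With tuning and norm clipping, $L_2$ regularization toward a positive bias attains $O(\theta^{2/3})$, and Shrink and Perturb does so up to a logarithm. The idealized reset oracle attains $\Theta(\theta)$, so it beats the whole class by a polynomial factor.
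\end{abstract}

\section{Introduction}

A network that is trained on one task after another can become a poor starting point for whatever task comes next. This is known as \emph{plasticity loss} \citep{dohare2024}, and dead neurons are among its most visible symptoms. Two families of remedies are in wide use. Reset methods look for inactive neurons and reinitialize them. Regularization methods pull all weights toward zero, toward their initial values, or toward a fresh random draw.

\citet{farias2025} introduced the reset method SNR, together with a model in which the two families can be compared: one ReLU neuron, trained by gradient descent on an adversarially chosen target. They proved that an idealized reset oracle attains average regret $O(d^2\ln T/T)$ and that $L_2$ regularization can suffer constant average regret. Their negative result concerns one penalty, and it exploits the fact that this penalty pulls toward the origin. It leaves open whether a better anchor, some noise, or a well-designed schedule would remove the advantage of resets.

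We show that these changes reduce the advantage but cannot remove it. Suitably tuned regularizers do attain vanishing regret. But with $K$ tasks in $T$ steps and a constant step size, the best of them attain $(K/T)^{2/3}$, up to a logarithm, while the reset oracle attains $K/T$.

The reason is geometric. Take two targets with opposite weights and the same negative bias. Their midpoint has zero weights and a negative bias, so it is a dead neuron. A step of convex regularization never increases the distance between two points. If it leaves both targets in place, it therefore leaves the dead neuron in place too. Roughly speaking, a regularizer can move a dead neuron at speed $\lambda$ only by displacing some correctly trained neuron by about $\lambda$. It then pays $1/\lambda$ whenever the neuron dies and $\lambda^2$ at every other step, and balancing these costs gives the exponent $2/3$. A reset avoids the trade-off because it treats nearby weights differently.

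\subsection{Contributions}

All results are for one neuron, Gaussian inputs, exact gradients, a step size $\alpha\le1/4$, and the target class~(\ref{eq:targets}). We write $\theta=K/(\alpha T)$.

\begin{enumerate}
\item \textbf{A Lower Bound for All Nonexpansive Regularizers.} We define a class of target-independent interventions that contains the regularizers benchmarked by \citet{farias2025}. Theorem~\ref{thm:lower} shows that every member has worst-case average regret $\Omega((\theta/\ln(1/\theta))^{2/3})$ when $K\ge2$ and $\theta\le c\alpha^4$. Theorem~\ref{thm:fixed} shows that a fixed deterministic member, not tuned to $T$, has non-vanishing regret on two tasks.

\item \textbf{Regularizers That Attain the Exponent.} With norm clipping and tuned strength, $L_2$ regularization toward a positive bias attains $O(\theta^{2/3})$, and Shrink and Perturb attains $O((\theta\ln(dT))^{2/3})$ (Theorem~\ref{thm:upper}). So the constant lower bound for $L_2$ does not extend to tuned regularizers, and our bound can be improved by at most a factor $\ln^{2/3}(1/\theta)$.

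\item \textbf{The Exact Rate of the Reset Oracle.} For a fixed small threshold and $\theta\le1$, the oracle has worst-case regret $\Theta(\theta)$ (Theorem~\ref{thm:reset}). For one task and $\alpha=1/(2(d+1))$, this sharpens $O(d^2\ln T/T)$ to $\Theta(d/T)$.
\end{enumerate}

\subsection{Related Literature}

The closest work is \citet{farias2025}. We take from it the model, the oracle, the idea of killing a neuron with an opposite target, and two lemmas on reinitialization. We know of no earlier regret lower bound in this model that goes beyond the $L_2$ penalty.

\textbf{Regularization Methods.} Shrink and Perturb \citep{ash2020}, L2 Init \citep{kumar2023} and weight clipping \citep{elsayed2024} are supported mainly by experiments. When combined with gradient descent, all three fall under our lower bound.

\textbf{Reset Methods.} Continual Backprop \citep{dohare2024}, ReDO \citep{sokar2023} and SNR use observed activations to decide which neurons to reset. \citet{robine2026} instead shift each neuron's threshold according to its firing rate. These methods lie outside our class. Resets on a fixed schedule, as in \citet{nikishin2022}, lie inside it.

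\textbf{Theory of Plasticity Loss.} \citet{joudaki2026} identify invariant manifolds of frozen and cloned units, and test empirically whether noise escapes them. \citet{wang2026} give counterexamples to rank-based diagnostics. \citet{zhao2026} show that finite-batch SGD can stay near cloned neurons much longer than gradient flow. These works study particular traps and diagnostics, whereas we ask for the best regret over a class of remedies.

\textbf{Learning a Single Neuron.} \citet{yehudai2020} and \citet{vardi2021} prove linear convergence for one fixed target by lower bounding the correlation between the gradient and the error vector. Proposition~\ref{prop:basic}(d) follows their method. Theorem~\ref{thm:reset} combines it with the restart argument of \citet{farias2025}, and we include it to complete the comparison.

\textbf{Nonexpansive Maps.} It is classical that the fixed points of a nonexpansive map on a Hilbert space form a convex set \citep{bauschke2017}. Lemma~\ref{lem:shadow} is a version of this fact for a sequence of maps interleaved with gradient steps. Randomizing the environment block by block is a standard device in non-stationary lower bounds \citep[e.g.,][]{besbes2015}.

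\subsection{Roadmap of the Paper}

Section~\ref{sec:algo} defines the problem and the algorithms. Section~\ref{sec:theory} states the results and outlines the main argument. Section~\ref{sec:discussion} discusses their scope. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Algorithms}\label{sec:algo}

Let $d\ge1$, $x\sim\mathcal N(0,I_d)\times\{1\}$ and $\sigma(z)=\max(0,z)$. For a target $v\in\R^{d+1}$, the loss and its gradient are
\[
L_v(w)=\E[(\sigma(w^\top x)-\sigma(v^\top x))^2],\qquad
\nabla L_v(w)=2\,\E[(\sigma(w^\top x)-\sigma(v^\top x))\,x\,\one\{w^\top x\ge0\}].
\]
Targets belong to
\begin{equation}\label{eq:targets}
\V=\{v:\ \norm{v_{1:d}}=1,\ -\kappa\le v_{d+1}\le3\},\qquad \kappa=\frac1{2\sqrt{2\pi}}\approx0.199 .
\end{equation}
This is the class of \citet[Theorem~3.3]{farias2025} with $l=1/(2\pi)$, $C_1=1$ and $C_2=1/\sqrt{10}$.

A \emph{$K$-task sequence} is a sequence $v_0,\dots,v_{T-1}\in\V$ that consists of at most $K$ constant stretches. The learner is not told where they begin. Its average regret is
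\[
R_T=\frac1T\sum_{t=0}^{T-1}L_{v_t}(w_t).
\]
Throughout, $0<\alpha\le1/4$ and $\theta=K/(\alpha T)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $d$, $\alpha$, $K$ or $T$.

\begin{definition}\label{def:scheme}
A \emph{nonexpansive scheme} consists of an initial point $w_0$ and a sequence of steps, each of one of two types.
\begin{itemize}
\item \emph{Decoupled:} $w_{t+1}=M_t(w_t-\alpha\nabla L_{v_t}(w_t))$, where $M_t:\R^{d+1}\to\R^{d+1}$ is $1$-Lipschitz in the Euclidean norm.
\item \emph{Coupled:} $w_{t+1}=w_t-\alpha\nabla L_{v_t}(w_t)-\alpha\nabla Q_t(w_t)$, where $Q_t$ is convex and $\nabla Q_t$ is $(1/\alpha)$-Lipschitz.
\end{itemize}
The initial point and the steps may be random, with any joint law. This law may depend on $d,\alpha,K,T$, but not on the task sequence.
\end{definition}

\begin{exmp}
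$L_2$ regularization and L2 Init with strength at most $1/\alpha$ are coupled schemes. Decoupled schemes include weight decay, Shrink and Perturb, additive noise of any law, projection onto a closed convex set, and the proximal step of any closed proper convex penalty. They also include reinitializing some or all weights at preassigned or random times.
\end{exmp}

Our upper bounds use the decoupled scheme in Algorithm~\ref{alg:sp}. Here $\Pi$ is the projection onto $\B=\{w:\norm w\le4\}$.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Clipped Shrink and Perturb with an Anchor}\label{alg:sp}
\KwIn{Anchor $a$, strength $\lambda$, noise scale $s$, initial point $w_0\in\B$}
\For{$t\leftarrow0,1,2,\dots$}{
\textbf{Descend and shrink:} $u\leftarrow(w_t-\alpha\nabla L_{v_t}(w_t)+\alpha\lambda a)/(1+\alpha\lambda)$\;
\textbf{Perturb and clip:} draw $\xi_t\sim\mathrm{Unif}(S^{d-1}\times\{0\})$ and set $w_{t+1}\leftarrow\Pi(u+s\xi_t)$\;
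}
\end{algorithm}

The benchmark is \emph{gradient descent with the reset oracle} of \citet{farias2025}. Let $\mathcal D=\mathrm{Unif}(\frac1{2\pi}S^{d-1}\times\{0\})$ and $w_0\sim\mathcal D$. If $\E[\sigma(w_t^\top x)]\le\delta$, then $w_{t+1}$ is a fresh draw from $\mathcal D$. Otherwise $w_{t+1}=w_t-\alpha\nabla L_{v_t}(w_t)$.

\section{Theoretical Analysis}\label{sec:theory}

We first state the lower bounds. We then show that their exponent is attained, and finally that the reset oracle does better.

\subsection{The Limits of Nonexpansive Regularization}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. If $K\ge2$ and $\theta\le c\alpha^4$, then for every nonexpansive scheme there is a deterministic $K$-task sequence on which
\[
\E[R_T]\ \ge\ c\left(\frac{\theta}{\ln(1/\theta)}\right)^{2/3}.
\]
\end{theorem}

The adversary sees neither $w_0$ nor any other randomness of the scheme. For a constant step size, the condition on $\theta$ only asks that $T/K$ exceed a constant. If the scheme is deterministic and is neither scheduled nor tuned to the horizon, then its regret does not vanish at all.

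\begin{theorem}\label{thm:fixed}
Fix $d$, $\alpha$, $w_0$ and one deterministic step of either type, and apply this step at all times. There is $c'>0$, depending on these choices, such that for every sufficiently large $T$ some $2$-task sequence has $R_T\ge c'$.
\end{theorem}

The proof of Theorem~\ref{thm:lower} has three parts. They all concern the rectangle whose corners are the four targets $(\pm e_1,-\kappa)$ and $(\pm e_1,3)$.

First, we find a change of target after which plain gradient descent dies \emph{without leaving the rectangle} (Lemma~\ref{lem:path}). An arbitrary dying trajectory would not suffice. For example, the fold $b\mapsto|b+\kappa|-\kappa$ of the bias is nonexpansive and fixes every target, yet it revives every neuron with $b<-2\kappa$.

Second, we compare the run under attack with four imaginary runs. These use the same random steps, and each is trained on one corner throughout. A scheme with small regret must keep them near their corners. Since the scheme cannot increase the distance to any of them, the attacked neuron must follow the dying trajectory for a long time (Lemma~\ref{lem:shadow}).

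Third, we repeat the attack at about $K/2$ random times, so that no schedule can anticipate it.

\subsection{Regularizers That Attain the Exponent}

\begin{theorem}\label{thm:upper}
Let $T\ge2$ and $w_0\in\B$. Fix any $K$-task sequence, which may depend on $w_0$. Algorithm~\ref{alg:sp} satisfies the following.
\begin{enumerate}
\item[(i)] With $a=e_{d+1}$, $s=0$ and $\lambda=\theta^{1/3}$, we have $R_T\le C\theta^{2/3}$.
\item[(ii)] With $a=0$, $s=1/(dT)$ and $\lambda=(\theta\ln(dT))^{1/3}$, we have $\E[R_T]\le C(\theta\ln(dT))^{2/3}$.
\end{enumerate}
\end{theorem}

\textbf{Remarks.} Part (ii) is Shrink and Perturb with clipping, where the perturbation is a scaled draw from $\mathcal D$. Its noise is tiny but cannot be dropped. Suppose that $s=0$, that $w_0=(e/(2\pi),0)$ for a unit vector $e$, and that $a\in\{0,w_0\}$. These are $L_2$ regularization and L2 Init. Under the target $(-e,0)$, the set $\{(re,b):r>0,\ b\le0\}$ is invariant by~(\ref{eq:planar}) below, and the loss on it is at least $1/2$. Hence $R_T\ge1/2$ for every $\lambda$. This is the argument of \citet[Theorem~3.2]{farias2025}.

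\subsection{Comparison to the Reset Oracle}

\begin{theorem}\label{thm:reset}
Let $0<\delta<(80\pi^2(2+\sqrt3))^{-3}$. On every $K$-task sequence, which may depend on $w_0$, gradient descent with the reset oracle satisfies $\E[R_T]\le C_\delta\,\theta$, where $C_\delta$ depends only on $\delta$. If $\theta\le1$, then some $K$-task sequence has $\E[R_T]\ge c\,\theta$.
\end{theorem}

The range of $\delta$ is the one in \citet[Theorem~3.3]{farias2025}. Fix such a $\delta$. Under the conditions of Theorem~\ref{thm:lower}, the worst-case regret of the best nonexpansive scheme exceeds that of the oracle by the factor $\theta^{-1/3}$, up to a logarithm.

\section{Discussion and Limitations}\label{sec:discussion}

\textbf{What Resets Add.} The oracle has no information about the target that a regularizer lacks, since it looks only at the current weights. Its advantage is that it can separate points. In this model, a target-independent map applied after each gradient step can match the oracle only if it expands some distances.

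\textbf{The Role of Negative Biases.} The obstruction is that the convex hull of $\V$ contains dead neurons. Suppose instead that all targets had bias at least a constant $b_{\min}>0$. Then starting in $\B\cap\{w_{d+1}\ge b_{\min}\}$ and projecting onto this set would give regret $O(\theta)$, by Proposition~\ref{prop:basic}(d). On the other hand, the obstruction does not need sparse targets: every member of $\V$ fires on more than $42\%$ of inputs.

\textbf{Limitations.} We treat one neuron with exact gradients and report no experiments. The lower bound does not cover wider networks, momentum, adaptive step sizes, or penalties built from past data. It leaves a logarithmic gap, and for small step sizes it requires $T\ge CK/\alpha^5$. The upper bounds for regularizers use clipping and knowledge of $K$ and $T$. Finally, Theorem~\ref{thm:reset} concerns the idealized oracle, which thresholds the mean activation. It makes no claim about the test on inter-firing times that SNR uses in practice.

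\appendix
\section{Continually Learning a Single ReLU-Activated Neuron}\label{sec:proofs}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable. When the target $v\in\V$ is clear, we write $L=L_v$. For a weight vector $w$, put $r=\norm{w_{1:d}}$, $b=w_{d+1}$, $y=w^\top x$ and $y_*=v^\top x$, and define
\begin{gather*}
A(w)=\E[\sigma(y)],\qquad F(w)=\E[\sigma(y)^2],\qquad h(w)=\E[\sigma(y_*)\,x\,\one\{y\ge0\}],\\
S(w)=\E[(y-\sigma(y_*))^2\one\{y\ge0\}],\qquad D(w)=\ip{\nabla L(w)}{w-v}.
\end{gather*}
Thus $\nabla L=\nabla F-2h$. Since $\E[xx^\top]=I$, every square-integrable $Y$ satisfies
\begin{equation}\label{eq:bessel}
\norm{\E[Yx]}^2\le\E[Y^2].
\end{equation}
We also use the Baillon--Haddad inequality \citep{bauschke2017}: if $Q$ is convex and $\nabla Q$ is $\ell$-Lipschitz, then
\begin{equation}\label{eq:bh}
\ip{\nabla Q(w)-\nabla Q(w')}{w-w'}\ge\ell^{-1}\norm{\nabla Q(w)-\nabla Q(w')}^2 .
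\end{equation}

\subsection{Supporting Propositions}

\begin{proposition}\label{prop:ball}
Let $u\in\R^{d+1}$. Every event of probability at least $p$ contains an event of probability at least $p/2$ on which $|u^\top x|\ge cp\norm u$.
\end{proposition}

\begin{proof}
We may assume $\norm u=1$, so that $u^\top x\sim\mathcal N(b,r^2)$ with $r^2+b^2=1$. The case $r=0$ is trivial. If $r\ge1/2$, the density is at most $1$. If $0<r<1/2$, then $|b|>5/6$, and the density on $[-1/2,1/2]$ is at most $r^{-1}\varphi(1/(3r))\le C$. Hence $\Pb(|u^\top x|<cp)\le p/2$ for a small $c$.
\end{proof}

\begin{proposition}\label{prop:basic}
The following hold for every $v\in\V$.
\begin{enumerate}
\item[(a)] $A$ and $\sqrt L$ are $1$-Lipschitz, $F$ is convex, $\nabla F$ is $2$-Lipschitz, and
\[
L(w')\le L(w)+\ip{\nabla L(w)}{w'-w}+\norm{w'-w}^2 .
\]
\item[(b)] $\norm{\nabla L}^2\le4S\le4L\le4\norm{w-v}^2$ and $D=2S+2\E[\sigma(y)\sigma(-y_*)]$. Hence $\norm{\nabla L}^2\le2D$.
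\item[(c)] $L(w)\ge c\min\{1,\norm{w-v}^2\}$.
\item[(d)] For $\delta,\rho>0$ there is $c_{\delta,\rho}>0$, depending only on $\delta$ and $\rho$, with the following property. If $A(w)\ge\delta$, $\norm w\le\rho$ and $0<\beta\le1/4$, then
\[
D(w)\ge c_{\delta,\rho}\norm{w-v}^2,\qquad \norm{w-\beta\nabla L(w)-v}^2\le(1-c_{\delta,\rho}\beta)\norm{w-v}^2 .
\]
\item[(e)] If $\norm{w-v}\le1/2$, then $A(w)\ge\delta_1:=\E[\sigma(Z/2-1)]>0$.
\item[(f)] If $z\ne0$ and $\norm{w-z}\le\norm z/2$, then $\norm{\nabla L(w)-\nabla L(z)}\le(2+C/\norm z)\norm{w-z}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The Lipschitz bounds follow from $\E[xx^\top]=I$ and~(\ref{eq:bessel}), and $F$ is convex because $\sigma^2$ is. We have $L=F-2\E[\sigma(y)\sigma(y_*)]+L(0)$. The expectation is convex in $w$ with subgradient $h(w)$, which gives the quadratic bound.

(b) The first inequality is~(\ref{eq:bessel}), and the next two are immediate. For the identity, substitute $y-y_*=(y-\sigma(y_*))+\sigma(-y_*)$ into $D=2\E[(y-\sigma(y_*))(y-y_*)\one\{y\ge0\}]$.

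(c) We may assume $L(w)\le1/20$. We have $\Pb(y_*\ge1)\ge\Phi(-1.2)>1/10$ and $\Pb(y_*\ge1,\,y<0)\le L(w)$. So $y$ and $y_*$ are both nonnegative with probability at least $1/20$. On this event the error is $(w-v)^\top x$, and Proposition~\ref{prop:ball} applies.

(d) By Cauchy--Schwarz, $\delta\le\delta/2+\rho\,\Pb(y\ge\delta/2)^{1/2}$. Hence $\Pb(y\ge\delta/2)\ge\delta^2/(4\rho^2)$. For $y\ge0$,
\[
(y-\sigma(y_*))(y-y_*)\ge\min\{y,|y-y_*|\}\,|y-y_*| .
\]
Apply Proposition~\ref{prop:ball} to the event $\{y\ge\delta/2\}$ with $u=w-v$, and use $\norm{w-v}\le\rho+4$. This gives the first claim. By (b), $\norm{w-\beta\nabla L-v}^2\le\norm{w-v}^2-\beta D$, which gives the second.

(e) Here $r\ge1/2$ and $b\ge-1$, and $\E[\sigma(rZ+b)]$ is nondecreasing in both $r$ and $b$.

(f) The map $h$ is continuous away from the origin. For $r>0$ put $q=b/r$. Differentiating the integral over the half-space $\{y\ge0\}$ gives the Jacobian
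\[
r^{-1}\varphi(q)\,\E[\sigma(y_*)xx^\top\mid y=0].
\]
Given $y=0$, each unit linear form in $x$ is Gaussian, with variance at most $1$ and mean at most $\sqrt{1+q^2}$ in absolute value. The Jacobian therefore has norm at most
\[
Cr^{-1}\varphi(q)(1+q^2)^{3/2}=C\varphi(q)(1+q^2)^2/\norm w\le C/\norm w .
\]
Now integrate along the segment from $z$ to $w$. This segment either meets $\{r=0\}$ at most once, or lies in it, in which case $h$ is constant along it.
\end{proof}

\begin{proposition}\label{prop:tilt}
For all $v\in\V$ and all $w$, we have $\E[\sigma(y)|y_*|]\ge\max\{\kappa/2-v_{d+1},\,c\}\,A(w)$.
\end{proposition}

\begin{proof}
We may assume $A(w)>0$. Write $y=rZ+b$ and $y_*=v_{d+1}+\omega Z+\sqrt{1-\omega^2}\,Z'$, with $Z,Z'$ independent standard normals. Reweight the probability measure by $\sigma(y)/A(w)$. This weight is a nondecreasing function of $Z$, so it makes $Z$ stochastically larger and leaves $Z'$ independent and standard normal. Under the new measure we can therefore represent $y_*$ as $v_{d+1}+Y$ with $Y=G+\omega W$, where $G$ is standard normal and $W\ge0$. We must bound the mean of $|y_*|$ from below.

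By convexity, $\E[\sigma(G-\kappa)]\ge\E[\sigma(G)]-\kappa/2=3\kappa/2$. Also
\[
|y_*|+v_{d+1}=2\sigma(y_*)-Y\ge2\sigma(Y-\kappa)-Y .
\]
If $\omega\ge0$, then $Y\ge G$, and the right side is at least $\sigma(Y-\kappa)-\kappa\ge\sigma(G-\kappa)-\kappa$. If $\omega<0$, then $Y\le G$, and the right side is at least $\sigma(Y-\kappa)-Y\ge\sigma(G-\kappa)-G$. In both cases its mean is at least $\kappa/2$.

Finally, $|y_*|\ge\sigma(G-\kappa)$ if $\omega\ge0$, and $|y_*|\ge\sigma(-G-3)$ if $\omega<0$. So the mean of $|y_*|$ is also at least $c$.
\end{proof}

\subsection{Reviving a Dead Neuron}

Fix $v\in\V$ and consider cases (i) and (ii) of Theorem~\ref{thm:upper}. The loss is bounded on $\B$, so that theorem is trivial unless $\lambda\le\lambda_0$, where $\lambda_0$ is a small absolute constant that we choose last. We assume $\lambda\le\lambda_0$ from now on. Then $\alpha\lambda T\ge\lambda/\theta\ge\lambda^{-2}\ln2\ge1$, so
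\begin{equation}\label{eq:ssmall}
s\le1/T\le\alpha\lambda .
\end{equation}
Put $\hat L(w)=L(w)+\frac\lambda2\norm{w-a}^2$ and $\beta=\alpha/(1+\alpha\lambda)\in[\alpha/2,\alpha]$. One step of Algorithm~\ref{alg:sp} is then
\[
u=w-\beta\nabla\hat L(w),\qquad w^+=\Pi(u+s\xi).
\]
We measure progress toward a copy of the target that has positive bias:
\[
v'=(v_{1:d},\,\max\{v_{d+1},\kappa/4\}),\qquad U(w)=\norm{w-v'}^2-\norm{v'}^2 .
\]
Since $v'\in\B$, the projection $\Pi$ does not increase $U$.

\begin{lemma}\label{lem:drift}
There is an absolute constant $\delta_0\in(0,\delta_1]$ with the following property. If $w\in\B$ and $A(w)<\delta_0$, then $\norm{u_{1:d}}\le0.9$ and
\[
U(u)\le U(w)-c\alpha\lambda\ \text{ in case (i)},\qquad U(u)\le U(w)-c\alpha\lambda|U(w)|\ \text{ in case (ii)}.
\]
\end{lemma}

\begin{proof}
We have $b\le A<\delta_0$. Since $A\ge\E[\sigma(rZ-4)]$, we can make $r$ as small as we like by taking $\delta_0$ small.

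The same holds for $F/A$ when $A>0$. If $b\ge0$, then $A\ge\max\{b,r/\sqrt{2\pi}\}$, so $F\le r^2+b^2\le CA^2$. If $b<0$, then $F/(rA)$ is the mean of the density proportional to $z\exp(bz/r-z^2/2)$ on $z>0$. This mean increases with $b$, so it is at most its value $\sqrt{\pi/2}$ at $b=0$.

The inequality $(2y-\sigma(y_*))^2\ge0$ gives $S\ge2\E[\sigma(y)\sigma(y_*)]-3F$. By Proposition~\ref{prop:basic}(b) and $\beta\le1/4$,
\[
D-\beta\norm{\nabla L}^2\ge S+2\E[\sigma(y)\sigma(-y_*)]\ge2\E[\sigma(y)|y_*|]-3F .
\]
The last coordinate of $\nabla L$ is at most $2A$. Hence Proposition~\ref{prop:tilt} gives, for small $\delta_0$,
\[
\ip{\nabla L}{w-v'}-\beta\norm{\nabla L}^2\ge2\E[\sigma(y)|y_*|]-2\sigma(\kappa/4-v_{d+1})A-3F\ge cA .
\]
Expanding $U(u)$ and using $\norm{\nabla\hat L}^2\le2\norm{\nabla L}^2+2\lambda^2\norm{w-a}^2$, we obtain
\begin{equation}\label{eq:Udrop}
U(w)-U(u)\ge2\beta\,(cA+\lambda P),\qquad P:=\ip{w-a}{w-v'}-\beta\lambda\norm{w-a}^2 .
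\end{equation}

In case (i), $P\ge-r+(1-\delta_0)(\kappa/4-\delta_0)-25\lambda_0\ge\kappa/8$, which proves the claim.

In case (ii), $P\ge-\ip w{v'}$. If $b\le-8r/\kappa$, then $P\ge-r+|b|\kappa/4\ge c\norm w$. Otherwise $A\ge c\norm w$, because $A$ is positively homogeneous in $(r,b)$ and is positive on the compact arc $\{r^2+b^2=1,\ r\ge0,\ b\ge-8r/\kappa\}$. In that event we use $P\ge-4\norm w$. Either way, (\ref{eq:Udrop}) is at least $c\alpha\lambda\norm w$ for small $\lambda_0$. The claim follows since $|U(w)|\le12\norm w$.

For the bound on $u_{1:d}$, let $e\in\R^d$ be a unit vector. Then
\[
e^\top h_{1:d}\le\E[(\sigma(v_{1:d}^\top x_{1:d})+3)\,\sigma(e^\top x_{1:d})]\le\tfrac12+\tfrac3{\sqrt{2\pi}}<1.7 .
\]
Since $\norm{\nabla F}\le2\sqrt F$, we get $\norm{u_{1:d}}\le r+\sqrt F/2+0.85\le0.9$ for small $\delta_0$.
\end{proof}

\begin{lemma}\label{lem:revive}
Let $\Lambda=1$ in case (i) and $\Lambda=\ln(dT)$ in case (ii). From any point of $\B$, under a fixed target, the expected number of steps until $A\ge\delta_0$ is at most $C\Lambda/(\alpha\lambda)$.
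\end{lemma}

\begin{proof}
Case (i) follows from Lemma~\ref{lem:drift}, because $U$ is bounded on $\B$.

In case (ii) the guaranteed drift vanishes at $U=0$, and the noise must carry $U$ across this level. For an absolute constant $B\ge1$ chosen below, put
\[
\nu=\sqrt{\alpha\lambda}/B,\qquad \chi=s/(\nu\sqrt d),\qquad f(z)=\operatorname{arsinh}(1+z).
\]
The function $f$ is increasing, its first three derivatives are bounded, and $f''\le-c$ on $[-1/2,1/4]$.

Suppose $A(w)<\delta_0$, and let $z=U(w)/\chi$ and $z'=U(u)/\chi$. By Lemma~\ref{lem:drift}, $z'\le z-c\alpha\lambda|z|$. Moreover,
\[
U(w^+)/\chi\le z'+Y+s^2/\chi,\qquad Y=2\nu\sqrt d\,\ip{u-v'}{\xi}.
\]
Since $0.1\le\norm{u_{1:d}-v_{1:d}}\le2$, we have $\E[Y]=0$, $\nu^2/25\le\E[Y^2]\le16\nu^2$ and $\E|Y|^3\le C\nu^3$. By~(\ref{eq:ssmall}), $s^2/\chi\le\nu/T\le B^2\nu^3$. Taylor's theorem gives
\[
\E[f(U(w^+)/\chi)]\le f(z')+\tfrac12f''(z')\,\E[Y^2]+CB^2\nu^3 .
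\]
There are three cases.
\begin{itemize}
\item If $|z|\ge1/4$, then $f'\ge1/(10|z|)$ on $[z-|z|,z]$, so $f(z')\le f(z)-c\alpha\lambda$.
\item If $|z|<1/4$ and $z'<-1/2$, then $f(z')\le f(z)-c\le f(z)-c\alpha\lambda$.
\item Otherwise $-1/2\le z'\le z<1/4$. Then $f(z')\le f(z)$, and the second-order term is at most $-c\nu^2$.
\end{itemize}
The second-order term is always at most $C\alpha\lambda/B^2$. Choose $B$ so that it cancels at most half of the gain in the first two cases. Then take $\lambda_0$ small enough that the cubic term cancels at most half of what remains in each case.

It follows that $f(U/\chi)$ decreases in conditional expectation by at least $c\alpha\lambda$ per step while $A<\delta_0$. Since $\chi\ge(dT)^{-2}$, we have $|f(U/\chi)|\le C\ln(dT)$ on $\B$. Optional stopping completes the proof.
\end{proof}

\subsection{Regret Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
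Consider one task, with target $v$ and length $n$. Write $\bar w=\Pi(u)$, so that $\norm{w^+-\bar w}\le s\le\alpha\lambda$. If $A(w)\ge\delta_0/2$, then Proposition~\ref{prop:basic}(d) gives
\begin{equation}\label{eq:contract}
\norm{\bar w-v}\le(1-c\alpha)\norm{w-v}+5\alpha\lambda .
\end{equation}
By Proposition~\ref{prop:basic}(e), this applies on $\mathcal G=\{\norm{w-v}\le1/2\}$. So $\mathcal G$ is invariant for small $\lambda_0$, and $k$ steps after entering it the distance to $v$ is at most $(1-c\alpha)^k+C\lambda$. The total loss after entry is therefore at most $C/\alpha+C\lambda^2n$.

It remains to count the iterates before entry. Call such an iterate \emph{active} if $A\ge\delta_0/2$. The projection satisfies $\ip{\nabla\hat L(w)}{\bar w-w}\le-\norm{\bar w-w}^2/\beta$. Together with Proposition~\ref{prop:basic}(a), this shows that at every step
\[
\hat L(w^+)\le\hat L(w)-\norm{\bar w-w}^2/(2\beta)+Cs .
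\]
At an active iterate, (\ref{eq:contract}) gives $\norm{\bar w-w}\ge c\alpha$. Since $\hat L$ is bounded on $\B$ and $sT\le1$, there are at most $C/\alpha$ active iterates, whatever the noise.

Every other iterate before entry lies in a \emph{dead spell}. A spell begins at an iterate with $A<\delta_0/2$ and ends at the next iterate with $A\ge\delta_0$. One step changes $A$ by at most $C\alpha$. Hence each spell except possibly the last contains at least $c/\alpha$ active iterates, counting its endpoint. So there are at most $C$ spells. By Lemma~\ref{lem:revive}, each has conditional expected length at most $C\Lambda/(\alpha\lambda)$.

The expected loss of the task is thus at most $C\Lambda/(\alpha\lambda)+C\lambda^2n$. Summing over tasks gives $\E[R_T]\le C(\Lambda\theta/\lambda+\lambda^2)$. Substituting $\lambda=(\Lambda\theta)^{1/3}$ proves both parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reset}]
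We use Lemmas D.8 and D.9 of \citet{farias2025}. For $v\in\V$ and $\delta$ in the stated range, they say the following.
\begin{itemize}
\item A draw $w\sim\mathcal D$ satisfies $L(w)\le L(0)-1/(8\pi^2)$ with probability at least $1/2$.
\item Every $w$ with $A(w)\le\delta$ satisfies $L(w)>L(0)-1/(8\pi^2)$.
\end{itemize}

We first show that the iterates stay bounded across tasks. Consider a gradient step from $w$, so that $A(w)>\delta$. If $F(w)\ge90$, then $L(0)\le10$ gives
\[
\ip{\nabla L}w\ge2\bigl(F-\sqrt{10F}\bigr)\ge4F/3,\qquad \norm{\nabla L}^2\le4(F+10)\le5F .
\]
So the step decreases $\norm w$. If $F(w)<90$, then $\Pb(y>0)\ge A^2/F\ge\delta^2/90$. Applying Proposition~\ref{prop:ball} to this event and using $F<90$ gives $\norm w\le C_\delta$. The step has length at most $\norm{w-v}/2$. Hence $\norm{w_t}\le C_\delta$ for all $t$.

Now fix a task. By Proposition~\ref{prop:basic}(d), $\norm{w_t-v}^2$ decays geometrically between resets, so each stretch between resets costs at most $C_\delta/\alpha$. By Proposition~\ref{prop:basic}(a), gradient steps do not increase $L$. The two cited lemmas then show that each reset is the last one of its task with conditional probability at least $1/2$. The expected number of stretches per task is thus at most $3$, and $\E[R_T]\le C_\delta\theta$.

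For the lower bound, use $K$ tasks of length at least $\lfloor T/K\rfloor\ge1/(2\alpha)$. Draw their targets independently and uniformly from $\{(\pm e_1,0)\}$. With probability at least $1/2$, a task begins at distance at least $1$ from its target. A gradient step multiplies this distance by at least $1-2\alpha$, and a reset lands at distance more than $0.8$. So the distance is at least $0.8(1-2\alpha)^k\ge0.2$ after $k\le1/(2\alpha)$ steps. By Proposition~\ref{prop:basic}(c), each task costs at least $c/\alpha$ in expectation. Some realization of the targets therefore has $\E[R_T]\ge c\theta$.
\end{proof}

\subsection{Negative Results}

Let $v^1,\dots,v^4\in\V$ be the points $(\pm e_1,-\kappa)$ and $(\pm e_1,3)$, and let $\mathcal H$ be the rectangle they span. Let $v^-=(-e_1,0)$.

\begin{lemma}[Dying inside the rectangle]\label{lem:path}
There is an absolute constant $c_*\in(0,1/5)$ with the following property. For each $\alpha\le1/4$ there is a target $v^+=(e_1,b_0)\in\V$ such that plain gradient descent on $L_{v^-}$ from $v^+$ has iterates $z_t=(r_te_1,b_t)$ with
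\[
z_t\in\mathcal H,\quad r_t>0,\quad\norm{z_t}\ge c_*\quad\text{for all }t,\qquad\text{and}\qquad b_t\le-c_*\quad\text{for }t\ge4/\alpha .
\]
\end{lemma}

\begin{proof}
For $r>0$ put $q=b/r$ and $I_k=\int_0^{\sigma(q)}z^k\varphi(z)\,dz$. Direct integration shows that one step maps $(re_1,b)$ to $(r^+e_1,b^+)$, where
\begin{equation}\label{eq:planar}
r^+=r-2\alpha\,(r\Phi(q)+I_2),\qquad b^+=b-2\alpha\,(r\varphi(q)+b\Phi(q)-I_1).
\end{equation}
Here $r\varphi(q)+b\Phi(q)=A>0$. Let $m(q)=q+\varphi(q)/\Phi(q)=\E[Z+q\mid Z+q>0]$, which is positive and increasing in $q$. We record three consequences of~(\ref{eq:planar}).
\begin{enumerate}
\item[(P1)] Always $r^+<r$ and $b-b^+\le m(q)(r-r^+)$.
\item[(P2)] If $b\ge0$, then $r^+\le(1-\alpha)r$ and $b^+\le(1-\alpha)b+0.8\alpha$.
\item[(P3)] If $b\le0$, then $r^+\ge(1-\alpha)r>0$ and $b^+=b-2\alpha A<b$.
\end{enumerate}

\emph{Choosing $b_0$.} Start from $(1,b_0)$ with $b_0\in[0,3]$. By (P2) and (P3), the bias stays at most $3$. While $r>0.1$, (P1) gives $b\ge-m(30)$, so each step decreases $r$ by at least a fixed positive amount. Hence the polygon through the iterates reaches the line $r=0.1$. Let $H(b_0)$ be its height there. The function $H$ is continuous, because the update is continuous on $\{r>0\}$ and strictly decreases $r$.

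By (P3), $H(0)<0$. Next consider an edge that starts at $(r,b)$ with $q\ge2$, so that $\varphi(q)/\Phi(q)<0.06$. By (P1), every point $(r',b')$ of this edge with $r'\ge0.1$ satisfies
\[
b'/r'\ge q-0.6\,(r-r').
\]
Starting from $q=3$, the ratio therefore stays above $2.4$ until the polygon reaches the line. So $H(3)>0$. We choose $b_0$ with $H(b_0)=0$.

\emph{The crossing step.} Let $k$ be the last index before the polygon reaches the line, so that $r_k>0.1\ge r_{k+1}$. By (P3), $b_t>0$ for $t\le k$, and hence $b_{k+1}\le0$. By (P2), $k\le(\ln10)/\alpha$. At step $k$, the inequality $b_{k+1}\le0$ reads
\[
b_k(1-2\alpha\Phi(q))+2\alpha I_1\le2\alpha r_k\varphi(q)\le0.8\,\alpha r_k .
\]
Therefore $q\le0.4$, $I_1\le0.4r_k$ and $I_2\le qI_1\le0.16r_k$. It follows that $r_{k+1}\ge0.42r_k>0.04$.

\emph{After the crossing.} By (P3), $r_t>0$ for all $t$. Every edge from the $k$th onward starts with $q\le0.4$, so it has slope at most $m(0.4)\le1.2$. Since the polygon passes through $(0.1,0)$, we get $b_t\ge-0.12>-\kappa$. Thus $z_t\in\mathcal H$ for all $t$.

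Let $k'=k+1+\lceil1/\alpha\rceil$, so that $k'\le4/\alpha$. By (P3), $r_t\ge0.04\,(3/4)^5>0.009$ for $t\le k'$. For these $t$ we have $A(z_t)\ge c_*:=\E[\sigma(0.009Z-0.12)]$, and $0<c_*<0.009$. Applying (P3) once more gives $b_t\le-2c_*$ for $t\ge k'$. This proves the remaining claims.
\end{proof}

\begin{lemma}[Four runs pin the fifth]\label{lem:shadow}
There is an absolute constant $c_0>0$ with the following property. Let $\alpha n\ge8$ and $\zeta=c_0/\ln(\alpha n)$. Fix $n$ steps of the types in Definition~\ref{def:scheme}. From arbitrary starting points, let $w_t$ follow these steps with target $v^-$, and let $p^j_t$ follow them with target $v^j$ for $j=1,\dots,4$. Put $\varepsilon_t=\max_j\norm{p^j_t-v^j}$. If
\[
\norm{w_0-v^+}^2\le\zeta,\qquad\max_{0\le t\le n}\varepsilon_t\le\zeta,\qquad\alpha\sum_{t=0}^n\varepsilon_t\le\zeta,
\]
then $L_{v^-}(w_t)\ge1/4$ for $4/\alpha\le t\le n$.
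\end{lemma}

\begin{proof}
Write $L=L_{v^-}$, and let $z_t$ be the path of Lemma~\ref{lem:path}. We show that $w_t$ stays close to $z_t$.

For $z\in\mathcal H$, let $\mu_j(z)$ be the bilinear interpolation weights of the corners. They are nonnegative and $C$-Lipschitz, they sum to one, and $\sum_j\mu_j(z)v^j=z$. Define
\begin{equation}\label{eq:psi}
\Psi(w,p,z)=\sum_j\mu_j(z)\bigl(\norm{w-p^j}^2-\norm{z-v^j}^2\bigr).
\end{equation}
Since $\sum_j\mu_j(z)\norm{w-v^j}^2=\norm{w-z}^2+\sum_j\mu_j(z)\norm{z-v^j}^2$, we also have
\begin{equation}\label{eq:gamma}
\Psi=\norm{w-z}^2+\Gamma,\qquad\Gamma=\sum_j\mu_j(z)\ip{v^j-p^j}{2w-p^j-v^j}.
\end{equation}
We use~(\ref{eq:psi}) to handle the regularizer and~(\ref{eq:gamma}) to handle the gradients. Let $\Psi_t=\Psi(w_t,p_t,z_t)$. At time $t$ we have $|\Gamma|\le C\zeta(1+\norm{w_t-z_t})$. Hence
\begin{equation}\label{eq:compare}
\Psi_0\le C\zeta,\qquad\norm{w_t-z_t}^2\le2\Psi_t+C\zeta .
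\end{equation}

\emph{One step.} Suppose $\norm{w_t-z_t}\le c_*/2$, and put $g=\nabla L(w_t)-\nabla L(z_t)$. We claim that
\begin{equation}\label{eq:step}
\Psi_{t+1}\le\Psi_t+X_t+C\alpha(\varepsilon_t+\varepsilon_{t+1}),\qquad X_t:=-2\alpha\ip g{w_t-z_t}+2\alpha^2\norm g^2 .
\end{equation}
Split the step into a gradient move and a regularizer move. The gradient move translates $w$ and $z$ by at most $C\alpha$, and each $p^j$ by at most $2\alpha\varepsilon_t$. The regularizer move leaves $z$ unchanged.

In a decoupled step, the gradient move comes first. It changes $\norm{w-z}^2$ by $-2\alpha\ip g{w_t-z_t}+\alpha^2\norm g^2$ and changes $\Gamma$ by at most $C\alpha\varepsilon_t$. The map $M_t$ then increases no distance $\norm{w-p^j}$, so it does not increase $\Psi$.

In a coupled step, we first add $\Delta=-\alpha\nabla Q_t(w_t)$ to $w$ and $\Delta_j=-\alpha\nabla Q_t(p^j_t)$ to $p^j$. By~(\ref{eq:bh}),
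\[
\norm{w_t+\Delta-p^j_t-\Delta_j}^2\le\norm{w_t-p^j_t}^2-\norm{\Delta-\Delta_j}^2 .
\]
So $\Psi$ drops by at least $\sum_j\mu_j(z_t)\norm{\Delta-\Delta_j}^2$. The update of $p^j$ shows that $\norm{\Delta_j}\le2(\varepsilon_t+\varepsilon_{t+1})$, and the last display then gives $\norm\Delta\le C$. The gradient move now changes $\Gamma$ by at most $C\alpha(\varepsilon_t+\varepsilon_{t+1})$. It changes $\norm{w-z}^2$ by $-2\alpha\ip g{w_t+\Delta-z_t}+\alpha^2\norm g^2$. Finally,
\[
-2\alpha\ip g\Delta\le\alpha^2\norm g^2+\sum_j\mu_j(z_t)\norm{\Delta-\Delta_j}^2+C\alpha(\varepsilon_t+\varepsilon_{t+1}).
\]
Adding these contributions proves~(\ref{eq:step}).

\emph{Early times.} For $t<4/\alpha$, Proposition~\ref{prop:basic}(f) and $\norm{z_t}\ge c_*$ give $X_t\le C\alpha\norm{w_t-z_t}^2$.

\emph{Late times.} Let $t\ge4/\alpha$. The target is positive only when $x_1<0$, and there $z_t^\top x\le-c_*$. Hence $h(z_t)=0$. Moreover, on $\{x_1<0,\ w_t^\top x\ge0\}$ we have $(w_t-z_t)^\top x\ge c_*$. This linear form has mean at most $c_*/2$ and variance at most $\norm{w_t-z_t}^2$. By~(\ref{eq:bessel}), Cauchy--Schwarz and the Gaussian tail bound,
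\[
\norm{h(w_t)}\le C\exp(-c/\norm{w_t-z_t}^2).
\]
Write $g=g_F-2h(w_t)$, where $g_F=\nabla F(w_t)-\nabla F(z_t)$. By~(\ref{eq:bh}), $\ip{g_F}{w_t-z_t}\ge\norm{g_F}^2/2$. Since $\alpha\le1/4$,
\[
X_t\le(4\alpha^2-\alpha)\norm{g_F}^2+C\alpha\norm{h(w_t)}\le C\alpha\exp(-c/\norm{w_t-z_t}^2).
\]

\emph{Induction.} Let $t<n$, and suppose that $\norm{w_i-z_i}^2\le C_1\zeta\le(c_*/2)^2$ for all $i\le t$. We sum~(\ref{eq:step}). Over the early times we use~(\ref{eq:compare}) and the discrete Gr\"onwall inequality, which loses a factor $(1+C\alpha)^{\lceil4/\alpha\rceil}\le C$. Applying~(\ref{eq:compare}) again gives
\[
\norm{w_{t+1}-z_{t+1}}^2\le C_2\bigl(\zeta+\alpha n\,e^{-c/(C_1\zeta)}\bigr),
\]
where $C_2\ge1$ depends on neither $C_1$ nor $c_0$. Set $C_1=2C_2$. Then choose $c_0$ so small that, for all $\alpha n\ge8$,
\[
C_1\zeta\le(c_*/2)^2\qquad\text{and}\qquad\alpha n\,e^{-c/(C_1\zeta)}=(\alpha n)^{1-c/(C_1c_0)}\le\zeta .
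\]
The induction closes, so $\norm{w_t-z_t}\le c_*/2<1/10$ for all $t\le n$.

For $t\ge4/\alpha$, the neurons $z_t$ and $v^-$ never fire together, so $L(z_t)\ge L(0)=1/2$. Since $\sqrt L$ is $1$-Lipschitz, $L(w_t)\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof let $\Lambda=\ln(1/\theta)$. For a small absolute constant $c_1$, put
\[
\gamma=c_1(\theta/\Lambda)^{2/3},\qquad n=\lceil\alpha^{-1}\theta^{-1/3}\Lambda^{-2/3}\rceil,\qquad J=\lfloor K/2\rfloor,\qquad N=\lfloor T/(2J)\rfloor .
\]
For small $\theta$ we have $8\le\alpha n\le1/\theta$, $n<N$, $J\ge K/3$ and $T\le4JN$. Suppose, for a contradiction, that $\E[R_T]\le\gamma$ on every $K$-task sequence.

\emph{The attack.} Divide the first $2JN$ steps into $J$ blocks of length $2N$. In block $i$, choose a time $\tau_i$ uniformly, independently of everything else. Within the block, use the target $v^+$ before $\tau_i$ and $v^-$ from $\tau_i$ onward. Keep the last target during any leftover steps. This is a mixture of $K$-task sequences, so its expected regret is at most $\gamma$. Call block $i$ \emph{early} if $\tau_i$ lies in its first half. The expected number of early blocks is $J/2$.

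\emph{The attack usually starts near $v^+$.} Let $t$ lie in the first half of block $i$. Let $\hat w_t$ be the iterate that would result from using $v^+$ throughout this block. It is independent of $\tau_i$, and it equals $w_t$ on $\{\tau_i\ge t\}$. Since $\Pb(\tau_i>t)\ge1/2$, we have $\E[L_{v^+}(\hat w_t)]\le2\E[L_{v_t}(w_t)]$. As $\Pb(\tau_i=t)=1/(2N)$, it follows that
\[
\sum_i\E\bigl[\one\{i\text{ early}\}\,L_{v^+}(w_{\tau_i})\bigr]\le\gamma T/N\le4\gamma J .
\]

\emph{The four runs are usually near their corners.} Let $p^j_t$ be the run on the constant target $v^j$, with the same initial point and the same random steps as the attacked run. Put $\ell_t=\sum_jL_{v^j}(p^j_t)$. Constant sequences are $K$-task sequences, so $\E[\sum_{t<T}\ell_t]\le4\gamma T$. These runs are independent of the times $\tau_i$. Hence
\[
\sum_i\E\Bigl[\one\{i\text{ early}\}\sum_{t=\tau_i}^{\tau_i+n}\ell_t\Bigr]\le\frac{n+1}{2N}\cdot4\gamma T\le16\gamma nJ .
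\]
Call an early block \emph{good} if $L_{v^+}(w_{\tau_i})\le32\gamma$ and $\sum_{t=\tau_i}^{\tau_i+n}\ell_t\le128\gamma n$. By Markov's inequality, the expected number of good blocks is at least $J/2-J/8-J/8=J/4$.

\emph{Good blocks are costly.} Since $\alpha\ge\theta^{1/4}$, we have
\[
\gamma n\le2c_1\theta^{1/12}\Lambda^{-4/3}\le Cc_1/\Lambda^2 .
\]
For small $c_1$, Proposition~\ref{prop:basic}(c) therefore turns the loss bounds of a good block into distance bounds. With $t$ ranging over $[\tau_i,\tau_i+n]$, we get $\sum_t\varepsilon_t^2\le C\gamma n$, and hence
\[
\norm{w_{\tau_i}-v^+}^2\le\frac{Cc_1}\Lambda,\qquad\max_t\varepsilon_t\le\frac{C\sqrt{c_1}}\Lambda,\qquad\alpha\sum_t\varepsilon_t\le C\alpha n\sqrt\gamma\le\frac{C\sqrt{c_1}}\Lambda .
\]
For small $c_1$, all three are at most $c_0/\Lambda\le c_0/\ln(\alpha n)$. We apply Lemma~\ref{lem:shadow} from time $\tau_i$. It shows that the loss is at least $1/4$ on at least $n-4/\alpha\ge n/2$ steps of the block. Therefore
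\[
\E[R_T]\ge\frac1T\cdot\frac J4\cdot\frac n8\ge\frac{Kn}{96T}\ge\frac1{96}\Bigl(\frac\theta\Lambda\Bigr)^{2/3}.
\]
This exceeds $\gamma$ when $c_1<1/96$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Suppose first that some $v\in\{v^1,\dots,v^4,v^+\}$ is not a fixed point of the update with target $v$. This update is continuous at $v$. So there is $\rho>0$ such that no two consecutive iterates both lie within $\rho$ of $v$. By Proposition~\ref{prop:basic}(c), the constant target $v$ gives $R_T\ge c\min\{1,\rho^2\}$ for all $T\ge2$.

Otherwise all five are fixed points. Use the target $v^+$ for $\tau=\lfloor T/2\rfloor$ steps and $v^-$ afterward. If none of the first $T/4$ iterates is within $1/2$ of $v^+$, then $R_T\ge c$. So assume that one of them is.

Since $\nabla L_{v^+}(v^+)=0$, the fixed-point condition says that $M(v^+)=v^+$ or that $\nabla Q(v^+)=0$, according to the type of step. In either case, using~(\ref{eq:bh}) in the second, a step with target $v^+$ satisfies
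\[
\norm{w^+-v^+}^2\le\norm{w-v^+}^2-2\alpha D+2\alpha^2\norm{\nabla L_{v^+}(w)}^2\le\norm{w-v^+}^2-\alpha D .
\]
By Proposition~\ref{prop:basic}(d) and (e), $\norm{w_\tau-v^+}^2\le e^{-c\alpha T}$ for large $T$. Lemma~\ref{lem:shadow} then applies from time $\tau$, with $n=T-1-\tau$ and the constant runs $p^j_t=v^j$. It gives $R_T\ge n/(8T)\ge c$.
\end{proof}

\end{document}
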